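\documentclass[a4paper]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,indentfirst}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{thmintro}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\BRev}{\operatorname{BRev}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Selling Multiple Items to a Buyer with an Infinitely Divisible Valuation\\ via the Increasing Convex Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Few exact solutions of the multi-item monopoly problem hold for every number of items. Hashimoto, Kuwahara and Nonaka (2025) give one for a unit-demand buyer whose value distributions are powers $F^{\alpha_i}$ of a single CDF. We replace maxima by sums and obtain a result that covers heterogeneous items, correlated values, substitutes and complements. Let the buyer's valuation of bundles be infinitely divisible without drift, and let the value of the grand bundle have L\'evy density $k(x)/x$ with $k$ log-convex. We prove that pure bundling is optimal among all randomized mechanisms if the relative values carried by a jump rise with its size in the increasing convex order. This condition is also necessary if pure bundling is to stay optimal for all convolution powers and all reweightings of buyers by their value of the grand bundle. In particular, pure bundling is optimal for an additive buyer with independent values drawn from arbitrary convolution powers $F^{*\alpha_i}$ of any generalized gamma convolution $F$. The proof uses a convex-order version of the condition of Haghpanah and Hartline (2021). When the value of the grand bundle has a positive density on an interval, this version is necessary and sufficient for optimality under all such reweightings. We also find the exact threshold for the optimality of pure bundling for independent additive values in the Tweedie family.
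\end{abstract}

\section{Introduction}
Myerson (1981) showed that a posted price is the best way to sell one item to one buyer. With several items the optimal mechanism is in general unknown, and it may need infinitely many lotteries (Daskalakis et al., 2017). The simplest candidate is \emph{pure bundling}, which posts one price for the set of all items. For an additive buyer with independent values and an arbitrary number of items, its optimality is known in special cases, such as i.i.d.\ exponential values (Giannakopoulos, 2015) and i.i.d.\ uniform values shifted far from zero (Daskalakis et al., 2017). The main general sufficient condition is due to Haghpanah and Hartline (2021). Among independent, positive and nondegenerate additive values, it holds only for gamma distributions with a common scale.

Hashimoto et al.\ (2025) found that much more can be said about a unit-demand buyer. If the values are independent with CDFs $F^{\alpha_1},\ldots,F^{\alpha_n}$ and $F$ is \emph{scale-monotone}, then pure bundling is optimal for all $n$ and all $\alpha_i>0$. Our starting point is a different reading of this theorem. The CDF $F^{\alpha}$ describes the largest point of a Poisson process with intensity $\alpha k(x)\,dx/x$, where $k=xF'/F$. Scale monotonicity says that $k$ is non-decreasing. So the buyer has a random collection of possible uses for the items, each use has a size, and she keeps the best one. This suggests asking what happens when she enjoys all of them.

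We answer this question when $k$ is log-convex. A use may be served by one item, by any of several items, or only by a combination of items, and large uses may differ from small ones in this respect. The valuations that arise in this way are infinitely divisible. Their densities are rarely explicit, and the transformed measure of Daskalakis et al.\ (2017) is of little help. We show that optimality can nevertheless be read off from the description of a single use.

The argument has two steps. First, pure bundling is optimal whenever relative values rise with the value of the grand bundle in the increasing convex order. Second, under log-convexity, a buyer with a higher total value has that total split among her uses in a coarser way. The second step is a correlation inequality for random cuts of the unit interval.

\subsection{Our results}
The \emph{relative value} of a bundle is its value divided by the value $S$ of the grand bundle. We call a distribution of valuations \emph{convex-monotone} if the conditional law of the relative values rises with $S$ in the increasing convex order. We call pure bundling \emph{robustly optimal} if it is optimal, and remains so after any reweighting of buyers that depends only on $S$.

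\begin{thmintro}
If the distribution of valuations is convex-monotone, pure bundling is robustly optimal. The converse holds if the law of $S$ is equivalent to Lebesgue measure on an interval.
\end{thmintro}

No regularity in the sense of Myerson is needed. One consequence is that the class of Hashimoto et al.\ (2025) is exact for robust optimality, among independent unit-demand values with continuous positive densities on a common bounded interval (Proposition \ref{prop:indep}).

Our main result concerns infinitely divisible valuations. Their L\'evy measure is the intensity of the uses described above.

\begin{thmintro}
Let the valuation be infinitely divisible without drift, and let $S$ have L\'evy density $k(x)/x$ with $k$ log-convex. Then pure bundling is robustly optimal for every convolution power of the valuation if and only if the L\'evy measure of the valuation is convex-monotone.
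\end{thmintro}

The statement in Section \ref{sec:id} also allows certain drifts. The condition on the L\'evy measure holds automatically when the size of a use is independent of the way in which it is served. For example, pure bundling is optimal for an additive buyer with independent values $t_i\sim F^{*\alpha_i}$, for all $n$ and all $\alpha_i>0$, whenever $F$ is a generalized gamma convolution. This class contains the lognormal, Pareto and inverse Gaussian distributions, and it is closed under independent sums and products. The theorem also covers factor models, coverage valuations and valuations with complementary sets, when their components are independent convolution powers of one such $F$.

Finally, log-convexity gives the exact boundary in a standard family, even for the given distribution alone.

\begin{thmintro}
Let an additive buyer have $n\ge2$ independent driftless infinitely divisible values with L\'evy densities $\alpha_ix^{-1-\beta}e^{-\lambda x}$, where $\alpha_i,\lambda>0$ and $\beta<1$. Pure bundling is optimal if and only if $\beta\ge0$.
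\end{thmintro}

\subsection{Related work}
For two additive items, sufficient conditions for pure bundling are given by Haghpanah and Hartline (2014), Menicucci et al.\ (2015) and Hart and Nisan (2017). For any number of additive items, Daskalakis et al.\ (2017) characterize its optimality by dominance relations for a transformed measure, which must then be verified case by case. Recent exact solutions for any number of items treat i.i.d.\ uniform values (\emph{The Optimality of the Straight-Jacket Auction}, 2026) and i.i.d.\ two-point values with many buyers (Liu et al., 2026). With non-additive values, Ghili (2023) and Yang (2025) study one-dimensional types, and Zhong (2026) studies multidimensional types under strong complementarity.

The closest papers are Hashimoto et al.\ (2025), from which we take the idea of modelling heterogeneous items as powers in one semigroup, and Haghpanah and Hartline (2021). The latter assume that relative values rise in the first-order stochastic sense, and they prove a partial converse. Theorem \ref{thm:crit} replaces this order by a weaker one that is also necessary. For two additive items, the sweeping argument of Haghpanah and Hartline (2014) already exploits the greater dispersion of high types. Our reduction to downward incentive constraints follows Yang (2022), and Lemma \ref{lem:down} is a linear case of his downward sufficiency theorem. We prove it directly because our types are unbounded.

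The proof of Theorem \ref{thm:main} uses classical tools. These are the description of the normalized jumps of a subordinator (Perman et al., 1992; Pitman, 2003), their relation to the spacings of the scale-invariant Poisson process (Arratia, 1998), and the coupling of Holley (1974). The link between log-convex gap weights and positive dependence goes back to Burton and Waymire (1986).

\section{Model}
There are one buyer and $n\ge2$ items $N=\{1,\ldots,n\}$, and the seller has no costs. Let $B$ be the set of nonempty bundles and let $b^*=N$. A valuation is an element of the convex cone
\[
\cV=\{v\in\R^B: 0\le v(b)\le v(b^*)\text{ for all }b\in B\}.
\]
The buyer is \emph{additive} if $v(b)=\sum_{i\in b}t_i$ and \emph{unit-demand} if $v(b)=\max_{i\in b}t_i$, for item values $t_i\ge0$. Every $v\ne0$ can be written uniquely as $v=sr$, where $s=v(b^*)$ and the profile of relative values $r$ lies in
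\[
\cR=\{r\in\cV:r(b^*)=1\}\cong[0,1]^{B\setminus\{b^*\}}.
\]
The seller knows the law of the random valuation $V$. We write $S=V(b^*)$, and $R=V/S$ when $S>0$.

A mechanism is defined on a Borel set $T\subset\cV$ with $\Pr(V\in T)=1$. It consists of Borel maps $a:T\to\{a\in\R^B_{\ge0}:\sum_ba_b\le1\}$ and $p:T\to\R_{\ge0}$, which give a lottery over bundles and a payment. We require
\begin{align*}
\text{(IR)}\quad&a(v)\cdot v-p(v)\ge0&&\text{for all }v\in T,\\
\text{(IC)}\quad&a(v)\cdot v-p(v)\ge a(v')\cdot v-p(v')&&\text{for all }v,v'\in T.
\end{align*}
Let $\Rev(V)$ be the supremum of $\E[p(V)]$ over mechanisms, and let $\BRev(V)=\sup_{s>0}s\Pr(S\ge s)$. We say that \emph{pure bundling is optimal} if $\Rev(V)=\BRev(V)$. When $\E[S]<\infty$, some price attains $\BRev(V)$. For a unit-demand buyer, pure bundling is the same as uniform pricing.

\begin{dfn}
Pure bundling is robustly optimal for $V$ if it is optimal for every probability law of the form $w(v(b^*))\Pr(V\in dv)$, where $w\ge0$ is a Borel function.
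\end{dfn}

Such a reweighting changes the demand curve for the grand bundle and keeps the conditional law of relative values fixed.

\section{The results for general distributions}\label{sec:general}
Let $\cU$ be the set of continuous, convex and coordinatewise non-decreasing functions on $\cR$. For probability measures on $\cR$, write $K\preceq K'$ if $\int\varphi\,dK\le\int\varphi\,dK'$ for all $\varphi\in\cU$. The next definition allows infinite measures, so that it applies to L\'evy measures.

\begin{dfn}\label{dfn:cm}
Let $\mu$ be a Borel measure on $\cV$ that is finite on $\{v(b^*)\ge\varepsilon\}$ for every $\varepsilon>0$. In the coordinates $v=sr$, disintegrate its restriction to $\cV\setminus\{0\}$ as $\mu_S(ds)K_s(dr)$. We call $\mu$ convex-monotone if $K_s\preceq K_{s'}$ for all $s<s'$ outside a $\mu_S$-null set.
\end{dfn}

\begin{thm}\label{thm:crit}
\begin{enumerate}[(a)]
\item If the law of $V$ is convex-monotone, then pure bundling is robustly optimal.
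\item Suppose that the law of $S$ is equivalent to Lebesgue measure on an open interval $J\subset(0,\infty)$. If pure bundling is robustly optimal, then the law of $V$ is convex-monotone.
\end{enumerate}
\end{thm}
\begin{proof}[Proof Sketch]
For (a), average a mechanism over the buyers with a given value of $S$. The buyer's utility is convex and non-decreasing, so the averages satisfy all downward incentive constraints of a one-item problem. These constraints already bound revenue by that of a posted price. For (b), reweight so that a range of bundle prices earn the same revenue. A failure of monotonicity for some $\varphi\in\cU$ then gives a profitable perturbation of a random price. The proof is in Appendix \ref{app:general}.
\end{proof}

The weaker order matters most for an additive buyer. Her shares $t_i/S$ add up to one, so they can rise in the first-order sense only if they are independent of $S$. For independent, positive and nondegenerate values, this forces gamma distributions with a common scale (Lukacs, 1955). Convex monotonicity allows the shares to become more dispersed as $S$ grows.

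For independent values, Theorem \ref{thm:crit}(b) explains why powers of one distribution appear. Following Hashimoto et al.\ (2025), a CDF $F$ on $[\underline v,\overline v]$ is \emph{scale-monotone} if $F(\omega x)/F(x)$ is non-increasing on $(\underline v/\omega,\overline v]$ for every $\omega\in(\underline v/\overline v,1)$.

\begin{prop}\label{prop:indep}
Let the item values $t_1,\ldots,t_n$ be independent.
\begin{enumerate}[(a)]
\item Let the buyer be unit-demand, and let each $t_i$ take values in the same bounded interval $(\underline v,\overline v)$, with a continuous positive density there. Pure bundling is robustly optimal if and only if the CDFs are $F^{\alpha_1},\ldots,F^{\alpha_n}$ for some scale-monotone $F$ and some $\alpha_i>0$.
\item Let the buyer be additive, and let $S$ be as in Theorem \ref{thm:crit}(b). If pure bundling is robustly optimal, then there are $\alpha_i\ge0$ with $\E[e^{-zt_i}]=\E[e^{-zS}]^{\alpha_i}$ for all $z\ge0$.
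\end{enumerate}
\end{prop}
\begin{proof}
The proof is in Appendix \ref{app:general}.
\end{proof}

The ``if'' part of (a) is essentially Theorem 1 of Hashimoto et al.\ (2025). Part (b) points to convolution powers as its additive counterpart.

\section{The results for infinitely divisible valuations}\label{sec:id}
\subsection{Results by the L\'evy measure}
A \emph{canonical density} is a Borel function $k:(0,\infty)\to(0,\infty)$ with $\int_0^\infty k(x)\min\{1,1/x\}\,dx<\infty$.

\begin{dfn}
Let $k$ be a canonical density, let $(\Lambda_x)_{x>0}$ be a Borel family of probability measures on $\cR$, and let $c\ge0$ and $r_0\in\cR$. The valuation with data $(k,\Lambda,c,r_0)$ is
\[
V=cr_0+\sum_jx_j\rho_j,
\]
where $\{(x_j,\rho_j)\}$ is a Poisson process on $(0,\infty)\times\cR$ with intensity $\frac{k(x)}{x}\,dx\,\Lambda_x(dr)$. For $\tau>0$, the convolution power $V^{*\tau}$ is the valuation with data $(\tau k,\Lambda,\tau c,r_0)$.
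\end{dfn}

Use $j$ has size $x_j$, and bundle $b$ delivers the fraction $\rho_j(b)$ of it. The vector $cr_0$ is the drift. The L\'evy measure of $V$ is the image of the intensity under $(x,r)\mapsto xr$.

\begin{thm}\label{thm:main}
Let $V$ have data $(k,\Lambda,c,r_0)$ with $k$ log-convex. If $c>0$, assume that $r_0\le\int r\,\Lambda_x(dr)$ coordinatewise for almost every $x$. Then the following are equivalent.
\begin{enumerate}[(i)]
\item The L\'evy measure is convex-monotone, that is, $\Lambda_x\preceq\Lambda_{x'}$ for all $x<x'$ outside a Lebesgue-null set.
\item Pure bundling is robustly optimal for $V^{*\tau}$ for every $\tau>0$.
\end{enumerate}
In particular, (i) implies $\Rev(V)=\BRev(V)$.
\end{thm}

The proof occupies Subsections \ref{sub:cuts} and \ref{sub:sketch} and Appendices \ref{app:cuts} and \ref{app:main}. We first give some consequences. A law $F$ on $[0,\infty)$ has canonical density $k$ and drift $c\ge0$ if
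\[
\int e^{-zx}\,dF(x)=\exp\Big(-cz-\int_0^\infty(1-e^{-zx})\frac{k(x)}{x}\,dx\Big),\qquad z\ge0.
\]
Its convolution power $F^{*\alpha}$ has canonical density $\alpha k$ and drift $\alpha c$.

\begin{cor}\label{cor:features}
Let $F$ have a log-convex canonical density. Take any $\rho^1,\ldots,\rho^m\in\cR$, any $\alpha_1,\ldots,\alpha_m>0$, and independent $X_j\sim F^{*\alpha_j}$. Then pure bundling is robustly optimal for $V=\sum_jX_j\rho^j$.
\end{cor}
\begin{proof}
Let $A=\sum_j\alpha_j$. The data of $V$ are $(Ak,\Lambda,Ac,r_0)$, where $\Lambda_x=\sum_j(\alpha_j/A)\delta_{\rho^j}$ does not depend on $x$ and $r_0$ is its mean.
\end{proof}

Given nonempty sets $E_j\subset N$, the choice $\rho^j(b)=\mathbf 1\{b\cap E_j\ne\emptyset\}$ gives coverage valuations, for which items are substitutes. The choice $\rho^j(b)=\mathbf 1\{E_j\subset b\}$ gives complements. Additive profiles $\rho^j$ give additive values that are correlated through common factors. These three kinds of component can be mixed freely.

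A \emph{generalized gamma convolution} is a weak limit of finite convolutions of gamma laws. The nondegenerate ones are exactly the laws with a completely monotone canonical density (Bondesson, 1992, Chapter 3). Such a density is a mixture of exponential functions, so it is log-convex. Taking $\rho^i(b)=\mathbf 1\{i\in b\}$ gives the following.

\begin{cor}\label{cor:add}
Let $F$ have a log-convex canonical density; for instance, let $F$ be any nondegenerate generalized gamma convolution. Let an additive buyer have independent values $t_i\sim F^{*\alpha_i}$. Then pure bundling is optimal for every $n$ and all $\alpha_1,\ldots,\alpha_n>0$.
\end{cor}

The lognormal, Pareto, inverse gamma and generalized inverse Gaussian laws are generalized gamma convolutions, as are the Weibull laws with shape at most one (Bondesson, 1992). The class is closed under independent sums and products (Bondesson, 2015).

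The next example has a family $\Lambda_x$ that varies with $x$.

\begin{cor}\label{cor:factor}
Let an additive buyer have values $t_i=\alpha_iZ+Y_i$, where $\alpha_i>0$ and $\sum_i\alpha_i=1$. Suppose that $Z,Y_1,\ldots,Y_n$ are independent and driftless, with log-convex canonical densities $k_0,\alpha_1k_1,\ldots,\alpha_nk_1$. Then pure bundling is robustly optimal for every convolution power if and only if $k_1/k_0$ is non-decreasing.
\end{cor}
\begin{proof}
The sum $k=k_0+k_1$ is log-convex. Let $\Lambda^1=\sum_i\alpha_i\delta_{\rho^i}$ with $\rho^i(b)=\mathbf 1\{i\in b\}$, and let $\Lambda^0$ be the point mass at the mean of $\Lambda^1$. Then $\Lambda_x=(k_0(x)\Lambda^0+k_1(x)\Lambda^1)/k(x)$. Jensen's inequality gives $\Lambda^0\preceq\Lambda^1$, with strict inequality for $\varphi(r)=r(\{1\})^2$. So (i) holds exactly when the continuous function $k_1/k$ is non-decreasing.
\end{proof}

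Thus pure bundling is optimal when the item-specific part of the values has, in this sense, a heavier tail than the common part.

\subsection{Analysis of the Tweedie family}
Fix $\lambda>0$. For $\beta<1$, let $F_\beta$ be the driftless law with canonical density $x^{-\beta}e^{-\lambda x}$. It is a gamma law for $\beta=0$, an inverse Gaussian law for $\beta=1/2$, and a compound Poisson law with gamma jumps for $\beta<0$.

\begin{thm}\label{thm:tweedie}
Let an additive buyer have $n\ge2$ independent values $t_i\sim F_\beta^{*\alpha_i}$, where $\alpha_i>0$. Then pure bundling is optimal if and only if $\beta\ge0$.
\end{thm}
\begin{proof}
The proof is in Appendix \ref{app:tweedie}.
\end{proof}

The threshold $c_n^*$ that Hashimoto et al.\ (2025) find for unit-demand $U[c,c+1]$ values grows with $n$. Here the threshold depends neither on $n$ nor on the $\alpha_i$. Below it, the seller gains by offering one item at slightly less than the price of the bundle.

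\subsection{Random cuts}\label{sub:cuts}
We call $(k,\Lambda)$ \emph{tame} if the following two conditions hold.
\begin{itemize}
\item The function $\log k$ extends to a convex, non-increasing and Lipschitz function on $[0,\infty)$.
\item The family $\Lambda_x$ is defined for all $x\ge0$, is continuous in total variation, and satisfies $\Lambda_x\preceq\Lambda_{x'}$ whenever $x\le x'$.
\end{itemize}
In this subsection $(k,\Lambda)$ is tame and $c=0$. Put $\theta=k(0)$ and $g=k/\theta$.

Let $\Delta$ be the set of nonnegative sequences with sum one, with the $\ell^1$ metric. For $s>0$, $w\in\Delta$ and a continuous $\varphi:\cR\to\R$, define
\[
G_s(w)=\prod_jg(sw_j),\qquad \Phi_s(w)=\E\Big[\varphi\Big(\sum_jw_j\rho_j\Big)\Big],
\]
where the $\rho_j\sim\Lambda_{sw_j}$ are independent. Both functions ignore zero entries and the order of the entries. Let $1>\xi_1>\xi_2>\cdots$ be a Poisson process on $(0,1)$ with intensity $\theta\,d\xi/\xi$. Put $\xi_0=1$, and let $W\in\Delta$ be the sequence of spacings $W_j=\xi_{j-1}-\xi_j$.

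\begin{lem}\label{lem:formula}
The functions $G_s$ and $\Phi_s$ are bounded and continuous on $\Delta$, and $\inf G_s>0$. A version $K_s$ of the conditional law of $R$ given $S=s$ is determined by
\begin{equation}\label{eq:formula}
\int\varphi\,dK_s=\frac{\E[\Phi_s(W)G_s(W)]}{\E[G_s(W)]}.
\end{equation}
\end{lem}

\begin{lem}\label{lem:merge}
Let $\varphi\in\cU$, and let $w\in\Delta$ have finitely many nonzero entries. Then $\Phi_s(w)$ is non-decreasing in $s$. It does not decrease when two entries of $w$ are replaced by their sum.
\end{lem}

Fix an integer $M\ge2$. A set $C\subset\{1/M,\ldots,(M-1)/M\}$ cuts $[0,1]$ into intervals. Let $w(C)\in\Delta$ list their lengths.

\begin{dfn}
Let $P^M$ be the law of the random set that contains each point $i/M$ independently with probability $\pi_i=1-(i/(i+1))^\theta$. The cut measure at level $s$ is the probability measure
\[
P^M_s(C)\propto P^M(C)\,G_s(w(C)).
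\]
\end{dfn}

\begin{lem}\label{lem:holley}
Let $s<s'$. If $\Psi(C)\le\Psi(C')$ whenever $C\supset C'$, then $\int\Psi\,dP^M_s\le\int\Psi\,dP^M_{s'}$.
\end{lem}

The three lemmas are proved in Appendix \ref{app:cuts}.

\subsection{Proof Sketch of Theorem \ref{thm:main}}\label{sub:sketch}
Assume (i). Rounding the points $\xi_j$ down to the grid turns \eqref{eq:formula} into an expectation under the cut measure. By Lemma \ref{lem:holley}, raising $s$ removes cuts. By Lemma \ref{lem:merge}, both the removal of cuts and the rise in $s$ increase $\Phi$. So a tame driftless valuation is convex-monotone. This property survives the addition of the drift and passes to weak limits, and Theorem \ref{thm:crit}(a) gives (ii).

Conversely, (ii) and Theorem \ref{thm:crit}(b) make the law of every $V^{*\tau}$ convex-monotone. After division by $\tau$, these laws converge to the L\'evy measure as $\tau\to0$. The details are in Appendix \ref{app:main}.

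\section{Conclusion}
We studied infinitely divisible valuations whose total has a log-convex canonical density. Under a condition on the drift, robust optimality of pure bundling for all convolution powers reduces to monotonicity of the L\'evy measure. This solves the seller's problem for large families of heterogeneous, correlated and non-additive valuations, for any number of items.

Two limits of the results should be noted. First, the converses in Theorems \ref{thm:crit} and \ref{thm:main} concern robust optimality. Pure bundling can be optimal without being robustly optimal, as in the $U[c,c+1]$ model of Hashimoto et al.\ (2025) with $0<c\le c_n^*$. Second, log-convexity is the exact boundary in the Tweedie family, but we do not claim that it is necessary in general. Finding the optimal mechanism for $\beta<0$ remains open.

\section{Appendix}
\subsection{Omitted proofs in Section \ref{sec:general}}\label{app:general}

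\begin{lem}\label{lem:down}
Let $\Sigma\subset(0,\infty)$ be a Borel set with $\Pr(S\in\Sigma\cup\{0\})=1$. Let $q:\Sigma\to[0,1]$ and $\bar p:\Sigma\to\R_{\ge0}$ be Borel functions such that
\begin{equation}\label{eq:down}
\bar p(s)\le sq(s)\ \text{ for }s\in\Sigma,\qquad \bar p(s')-\bar p(s)\le s'\big(q(s')-q(s)\big)\ \text{ for }s<s'\text{ in }\Sigma.
\end{equation}
Put $\bar p(0)=0$. Then $\E[\bar p(S)]\le\BRev(V)$.
\end{lem}
\begin{proof}
We may assume that $\BRev(V)<\infty$. Let $S_1,S_2,\ldots$ be independent copies of $S$. For $y>0$ put
\[
\sigma_m(y)=\min\{S_j:j\le m,\ \bar p(S_j)>y\},\qquad\min\emptyset=\infty.
\]
Among $S_1,\ldots,S_m$, keep the points at which $\bar p$ is positive and larger than at every smaller sample point. Call them $s_1<\cdots<s_l$, and put $s_0=0$ and $q(0)=0$. Then $\sigma_m(y)=s_i$ when $\bar p(s_{i-1})\le y<\bar p(s_i)$, and $\sigma_m(y)=\infty$ when $y\ge\bar p(s_l)$. By \eqref{eq:down},
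\[
\int_0^\infty\frac{dy}{\sigma_m(y)}=\sum_{i=1}^l\frac{\bar p(s_i)-\bar p(s_{i-1})}{s_i}\le\sum_{i=1}^l\big(q(s_i)-q(s_{i-1})\big)\le1.
\]
Let $\sigma(y)\ge y$ be the essential infimum of $S$ on the event $\{\bar p(S)>y\}$, with $\sigma(y)=\infty$ if this event is null. For each $y$, we have $\sigma_m(y)\downarrow\sigma(y)$ almost surely. Taking expectations and using monotone convergence gives $\int_0^\infty dy/\sigma(y)\le1$. Therefore
\[
\E[\bar p(S)]=\int_0^\infty\Pr(\bar p(S)>y)\,dy\le\int_0^\infty\Pr(S\ge\sigma(y))\,dy\le\int_0^\infty\frac{\BRev(V)}{\sigma(y)}\,dy\le\BRev(V).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}(a)]
A reweighting of a convex-monotone law is convex-monotone, so it suffices to prove $\Rev(V)\le\BRev(V)$. Take a mechanism $(a,p)$ on $T$. For $v\in\cV$ define
\[
u(v)=\max\Big\{0,\ \sup_{v'\in T}\big(a(v')\cdot v-p(v')\big)\Big\}.
\]
This function is finite, Lipschitz, convex and non-decreasing. By IC and IR, $u(v)=a(v)\cdot v-p(v)$ on $T$.

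Choose $\Sigma$ with $\Pr(S\in\Sigma\cup\{0\})=1$ such that, on $\Sigma$, the conditional laws $K_s$ are ordered and $K_s\{r:sr\in T\}=1$. Put
\[
q(s)=\int a(sr)\cdot r\,K_s(dr)\in[0,1],\qquad\bar p(s)=\int p(sr)\,K_s(dr).
\]
IR gives $\bar p(s)\le sq(s)$, and it makes the zero valuation pay nothing. For $s<s'$ in $\Sigma$, the function $r\mapsto u(s'r)$ belongs to $\cU$. Hence
\[
s'q(s')-\bar p(s')=\int u(s'r)\,K_{s'}(dr)\ge\int u(s'r)\,K_s(dr)\ge s'q(s)-\bar p(s).
\]
The last step uses $u(s'r)\ge a(sr)\cdot s'r-p(sr)$. So \eqref{eq:down} holds, and $\E[p(V)]=\E[\bar p(S)]\le\BRev(V)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}(b)]
Identify $\cR$ with the cube $[0,1]^{B\setminus\{b^*\}}$, and write $v=(s,y)$ with $y=sr$.

\emph{Step 1: test functions.} Let $\cU_0$ consist of the smooth nonnegative $\varphi\in\cU$ whose Hessian is at least $\kappa I$ for some $\kappa>0$. Up to an additive constant, each $\varphi\in\cU$ is a uniform limit of members of $\cU_0$. Indeed, $\varphi$ is a uniform limit of maxima of finitely many affine functions with nonnegative slopes. Such a maximum can be smoothed by log-sum-exp, and a small multiple of $|r|^2$ can then be added. The set $\cU_0$ has a countable dense subset. So it suffices to show, for each $\varphi\in\cU_0$, that $m(s)=\int\varphi\,dK_s$ is non-decreasing outside a null subset of $J$.

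\emph{Step 2: a mechanism.} Let $\gamma$ be smooth with compact support in $J$. Choose $s_0<s_1<s_2$ in $J$ with $\supp\gamma\subset(s_0,s_1)$. Choose $H\in C^2$ with $H=0$ on $[0,s_0]$, $H''>0$ on $(s_0,s_1)$ and $H'=1$ on $[s_1,\infty)$. Put
\[
u(s,y)=H(s)+\varepsilon\,\gamma(s)^2\,s\,\varphi(y/s)\ge0.
\]
For $s\notin\supp\gamma$, this is locally $H(s)$. For $s\in\supp\gamma$, take a direction $(\sigma,\eta)$ and put $\zeta=\eta-\sigma r$. The second derivative of $u$ in this direction is
\[
H''\sigma^2+\varepsilon\Big[(\gamma^2)''s\varphi\,\sigma^2+4\gamma\gamma'\sigma\,(\sigma\varphi+\nabla\varphi\cdot\zeta)+\frac{\gamma^2}{s}\,\zeta^{\top}\nabla^2\varphi\,\zeta\Big].
\]
The bracket is at least $-C_1\sigma^2-C_1|\sigma|\,|\gamma\zeta|+(\kappa/s_1)|\gamma\zeta|^2\ge-C_2\sigma^2$, with constants that do not depend on $\varepsilon$. On $\supp\gamma$, the functions $H''$, $H'$ and $1-H'$ are bounded away from zero. So $u$ is convex on $\cV$ for small $\varepsilon>0$. Also $\partial u/\partial y_b=\varepsilon\gamma^2\partial_b\varphi\ge0$, and $\partial u/\partial s=H'+O(\varepsilon)$ on $\supp\gamma$. So for small $\varepsilon$ the partial derivatives are nonnegative and have sum at most one.

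It follows that $a=\nabla u$ and
\[
p(v)=v\cdot\nabla u(v)-u(v)=sH'(s)-H(s)+\varepsilon s^2(\gamma^2)'(s)\,\varphi(r)
\]
define an IC and IR mechanism on $\cV$. Payments are nonnegative because $u$ is convex and $u(0)=0$.

\emph{Step 3: a reweighting.} The law of $S$ is equivalent to Lebesgue measure on $J$. We can therefore reweight so that
\[
\Pr(S\ge s)=\frac{s_0}{s}\ \text{ on }[s_0,s_1],\qquad\Pr(S\ge s)=\frac{s_0}{s}\cdot\frac{s_2-s}{s_2-s_1}\ \text{ on }[s_1,s_2].
\]
Pure bundling then earns $s_0$. The mechanism of Step 2 earns
\[
\int sH''(s)\Pr(S\ge s)\,ds+\varepsilon s_0\int(\gamma^2)'\,m\,ds=s_0+\varepsilon s_0\int(\gamma^2)'\,m\,ds.
\]
Robust optimality gives $\int(\gamma^2)'m\,ds\le0$ for every $\gamma$.

Let $s<s'$ be Lebesgue points of $m$ in $J$. Let $\gamma$ rise from $0$ to $1$ on $[s-\delta,s]$, equal $1$ on $[s,s']$, and fall to $0$ on $[s',s'+\delta]$, with $|\gamma'|=O(1/\delta)$. Letting $\delta\to0$ gives $m(s)-m(s')\le0$.
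\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:indep}]
(a) Theorem \ref{thm:crit} applies in both directions, so we must decide when the law is convex-monotone. Let $F_i$ be the CDF of $t_i$ and let $h_i=F_i'/F_i$. Given $S=s$, item $i$ is the best with probability $\chi_i(s)=h_i(s)/\sum_jh_j(s)$. Given also the best item, the other ratios $t_j/s$ are independent with CDFs $\omega\mapsto F_j(\omega s)/F_j(s)$ on $[0,1]$.

Suppose that the law is convex-monotone. For $0<\delta<1$, the conditional mean of $\max\{R(\{i\})-1+\delta,0\}/\delta$ is
\[
1-\frac{1-\chi_i(s)}{\delta}\int_{1-\delta}^1\frac{F_i(\omega s)}{F_i(s)}\,d\omega=\chi_i(s)+\frac{\delta}{2}\big(1-\chi_i(s)\big)sh_i(s)+o(\delta).
\]
The left side is continuous in $s$, so it is non-decreasing on all of $(\underline v,\overline v)$. Letting $\delta\to0$ shows that each $\chi_i$ is non-decreasing. These functions add up to one, so each is a constant $\alpha_i\in(0,1)$. With $F=\prod_jF_j$ and $h=F'/F$, we get $h_i=\alpha_ih$ and hence $F_i=F^{\alpha_i}$. The term of order $\delta$ now shows that $sh(s)$ is non-decreasing. Therefore
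\[
\frac{d}{dx}\log\frac{F(\omega x)}{F(x)}=\frac{\omega x\,h(\omega x)-x\,h(x)}{x}\le0,
\]
and $F$ is scale-monotone.

Conversely, let $F_i=F^{\alpha_i}$ with $F$ scale-monotone. Then $\underline v=0$, since otherwise $F(\omega x)/F(x)$ would be positive, non-increasing, and tend to zero as $x\downarrow\underline v/\omega$. The $\chi_i$ are constant, and the other ratios rise with $s$ in the first-order sense. Since $R$ is a non-decreasing function of the ratios, the law is convex-monotone.

(b) By Theorem \ref{thm:crit}(b), each function $\E[t_i/S\mid S=s]$ is non-decreasing outside a null set. These functions add up to one, so they are constants $\alpha_i$. Thus $\E[t_ie^{-zS}]=\alpha_i\E[Se^{-zS}]$ for $z>0$. Let $L_i$ and $L=\prod_jL_j$ be the Laplace transforms of $t_i$ and $S$. By independence, the identity reads $(\log L_i)'=\alpha_i(\log L)'$. Since $L_i(0)=L(0)=1$, we get $L_i=L^{\alpha_i}$.
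\end{proof}

\subsection{Omitted proofs in Subsection \ref{sub:cuts}}\label{app:cuts}
We use two classical facts.
\begin{enumerate}[(F1)]
\item (Campbell's theorem; Kingman, 1993, Section 3.2.) Let $\{x_j\}$ be Poisson with intensity $\nu$. If $\sum_j|f(x_j)|<\infty$ almost surely and $\int|e^f-1|\,d\nu<\infty$, then $\E\exp\sum_jf(x_j)=\exp\int(e^f-1)\,d\nu$.
\item (Kingman, 1993, Chapter 9; Perman et al., 1992.) Let $\{x_j\}$ be Poisson with intensity $\theta e^{-x}dx/x$, and let $S=\sum_jx_j$. Then $S$ has a gamma law with shape $\theta$ and is independent of the collection $\{x_j/S\}$. In size-biased order, this collection has the law of $(U_1\cdots U_{j-1}(1-U_j))_{j\ge1}$, where the $U_j$ are i.i.d.\ with CDF $u^\theta$ on $[0,1]$.
\end{enumerate}
The variables $-\log U_j$ are exponential with rate $\theta$. So the products $U_1\cdots U_j$ form a Poisson process with intensity $\theta\,d\xi/\xi$ on $(0,1)$, and the sequence in (F2) has the law of $W$.

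\begin{proof}[Proof of Lemma \ref{lem:formula}]
Let $L$ be a Lipschitz constant of $\log g$. Since $g(0)=1$ and $g$ is non-increasing, $e^{-Ls}\le G_s\le1$. Also $|\log G_s(w)-\log G_s(w')|\le Ls\|w-w'\|_1$.

Clearly $|\Phi_s|\le\max|\varphi|$. Suppose that $w^m\to w$ in $\Delta$. By continuity in total variation, we can couple $\rho^m_j\sim\Lambda_{sw_j^m}$ with $\rho_j\sim\Lambda_{sw_j}$, independently over $j$, so that $\Pr(\rho_j^m\ne\rho_j)\to0$ for each $j$. Then
\[
\E\Big\|\sum_jw^m_j\rho^m_j-\sum_jw_j\rho_j\Big\|_\infty\le\|w^m-w\|_1+\sum_jw_j\Pr(\rho^m_j\ne\rho_j)\to0.
\]
As $\varphi$ is uniformly continuous, $\Phi_s$ is continuous.

Let $\E_0$ refer to a Poisson process $\{x_j\}$ with intensity $\nu_0(dx)=\theta e^{-x}dx/x$, and put $h(x)=g(x)e^x$. Then $h\,d\nu_0=k(x)\,dx/x$ and $|\log h(x)|\le(L+1)x$. Moreover
\[
\int|h-1|\,d\nu_0=\theta\int_0^\infty\frac{|g(x)-e^{-x}|}{x}\,dx<\infty.
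\]
For continuous $f\ge0$ with compact support in $(0,\infty)$, (F1) gives
\[
\frac{\E_0\prod_jh(x_j)e^{-f(x_j)}}{\E_0\prod_jh(x_j)}=\exp\int(e^{-f}-1)\,h\,d\nu_0.
\]
The right side is the Laplace functional of the jump sizes of $V$. So their law has a density with respect to the reference process, proportional to $\prod_jh(x_j)=e^SG_S((x_j/S)_j)$. Given the sizes, the profiles $\rho_j\sim\Lambda_{x_j}$ are independent. By (F2), for every bounded Borel $\psi$,
\[
\E[\varphi(R)\psi(S)]=C_0\int_0^\infty\psi(s)\,s^{\theta-1}\,\E[\Phi_s(W)G_s(W)]\,ds,
\]
where $C_0$ depends on neither $\varphi$ nor $\psi$. Comparing with the case $\varphi=1$ gives \eqref{eq:formula}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:merge}]
With all other profiles fixed, $\rho_j\mapsto\varphi(\sum_iw_i\rho_i)$ belongs to $\cU$. For $s<s'$ we have $\Lambda_{sw_j}\preceq\Lambda_{s'w_j}$. Changing the laws of the profiles one at a time gives $\Phi_s(w)\le\Phi_{s'}(w)$.

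Next let $\bar w=w_1+w_2>0$ and $y=\sum_{j\ge3}w_j\rho_j$. By convexity,
\[
\varphi(w_1\rho_1+w_2\rho_2+y)\le\frac{w_1}{\bar w}\,\varphi(\bar w\rho_1+y)+\frac{w_2}{\bar w}\,\varphi(\bar w\rho_2+y).
\]
For $i=1,2$ we have $\Lambda_{sw_i}\preceq\Lambda_{s\bar w}$. So $\E[\varphi(\bar w\rho_i+y)]\le\Phi_s(\bar w,w_3,w_4,\ldots)$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:holley}]
Put $D(x,y)=g(x)g(y)/g(x+y)$. Since $g$ is log-convex, $g(x+y)/g(x)$ is non-decreasing in $x$. So $D$ is non-increasing in $x$, and by symmetry in $y$.

Fix a grid point $z=i/M$ and a set $C$. Let $x$ and $y$ be the distances from $z$ to the nearest points of $(C\setminus\{z\})\cup\{0,1\}$ on its left and right. Under $P^M_s$, given all other grid points, the odds that $z$ is a cut are
\[
\frac{\pi_i}{1-\pi_i}\,D(sx,sy).
\]
If $C'\subset C$, the corresponding distances satisfy $x'\ge x$ and $y'\ge y$. Hence
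\begin{equation}\label{eq:odds}
D(sx,sy)\ge D(s'x',s'y').
\end{equation}

Now run two Markov chains $C$ and $C'$, both started at $\emptyset$. At each step draw one uniform grid point $z$ and one uniform number in $[0,1]$. Put $z$ in $C$ if the number is below the conditional probability of a cut at $z$ under $P^M_s$, and remove it otherwise. Update $C'$ in the same way with $P^M_{s'}$. By \eqref{eq:odds}, $C\supset C'$ at every step, so $\Psi(C)\le\Psi(C')$. Both chains are finite, irreducible and aperiodic. Their laws converge to $P^M_s$ and $P^M_{s'}$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{lem}\label{lem:closed}
Let $\mu^l$ and $\mu$ be measures as in Definition \ref{dfn:cm}. Suppose that $\int f\,d\mu^l\to\int f\,d\mu$ for all continuous $f$ with compact support in $\cV\setminus\{0\}$. If every $\mu^l$ is convex-monotone, then so is $\mu$.
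\end{lem}
\begin{proof}
Take $\varphi\in\cU$. Let $\psi_1,\psi_2\ge0$ be continuous with compact supports in $(0,\infty)$, the first support lying to the left of the second. Convex monotonicity gives
\[
\int\varphi(r)\psi_1(s)\,d\mu^l\int\psi_2(s)\,d\mu^l\le\int\varphi(r)\psi_2(s)\,d\mu^l\int\psi_1(s)\,d\mu^l.
\]
This inequality passes to $\mu$. By monotone convergence it extends to the indicators of $(s-\delta,s+\delta)$ and $(s'-\delta,s'+\delta)$, for $0<s<s'$ and small $\delta$.

Let $m(s)=\int\varphi\,dK_s$, where $K$ is the kernel of $\mu$. By the differentiation theorem for Radon measures on $\R$, the $\mu_S$-average of $m$ over $(s-\delta,s+\delta)$ tends to $m(s)$ for $\mu_S$-almost every $s$. So $m$ is non-decreasing outside a null set. Apply this to a countable dense subset of $\cU$.
\end{proof}

\begin{proof}[Proof that (i) implies (ii)]
The assumptions and (i) are unchanged when $V$ is replaced by $V^{*\tau}$. By Theorem \ref{thm:crit}(a), it suffices to show that the law of $V$ is convex-monotone.

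\emph{Step 1: tame data without drift.} Put $\xi^M_j=\lfloor M\xi_j\rfloor/M$ and $W^M_j=\xi^M_{j-1}-\xi^M_j$. Then $W^M\in\Delta$ and $W^M\to W$ coordinatewise. Since all these sequences have sum one, the convergence holds in $\ell^1$.

The set $C^M=\{\xi^M_j:j\ge1\}\setminus\{0\}$ contains $i/M$ exactly when some $\xi_j$ lies in $[i/M,(i+1)/M)$. So $C^M$ has law $P^M$. The nonzero entries of $W^M$ are those of $w(C^M)$. By Lemma \ref{lem:formula} and bounded convergence,
\[
\int\varphi\,dK_s=\lim_{M\to\infty}\frac{\E[\Phi_s(W^M)G_s(W^M)]}{\E[G_s(W^M)]}=\lim_{M\to\infty}\int\Phi_s(w(C))\,dP^M_s(C).
\]
Let $\varphi\in\cU$ and $s<s'$. Removing a cut merges two entries of $w(C)$. So Lemmas \ref{lem:merge} and \ref{lem:holley} give
\[
\int\Phi_s(w(C))\,dP^M_s\le\int\Phi_s(w(C))\,dP^M_{s'}\le\int\Phi_{s'}(w(C))\,dP^M_{s'}.
\]
Letting $M\to\infty$ proves $K_s\preceq K_{s'}$.

\emph{Step 2: tame data with drift.} Let $c>0$, and let $K_s$ be the kernel of the driftless part. By continuity, the mean of $\Lambda_x$ is at least $r_0$ for every $x$. By \eqref{eq:formula} applied to the coordinate functions, so is the mean of $K_s$.

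When the driftless part has total $s$ and relative values $r$, the valuation has total $c+s$ and relative values $(1-\omega_s)r_0+\omega_sr$, where $\omega_s=s/(c+s)$. For $\varphi\in\cU$ and $\omega\in[0,1]$ put
\[
I(\omega,s)=\int\varphi\big((1-\omega)r_0+\omega r\big)\,K_s(dr).
\]
By Step 1, $I$ is non-decreasing in $s$. It is convex in $\omega$. Jensen's inequality and the monotonicity of $\varphi$ give $I(\omega,s)\ge\varphi(r_0)=I(0,s)$. So $I$ is also non-decreasing in $\omega$, and $I(\omega_s,s)$ is non-decreasing in $s$, as required.

\emph{Step 3: general data.} The function $k$ is non-increasing. Otherwise, by log-convexity, it would eventually increase, and $\int_1^\infty k(x)\,dx/x$ would diverge. For $\varepsilon>0$ put
\[
k^\varepsilon(x)=k(x+\varepsilon),\qquad\Lambda^\varepsilon_x=\frac1\varepsilon\int_0^\varepsilon\Lambda_{x+y}\,dy.
\]
The function $\log k^\varepsilon$ is convex and non-increasing, with a finite slope at $0$, so it is Lipschitz. The family $\Lambda^\varepsilon$ is continuous in total variation, and (i) orders it for all $x\le x'$. Thus $(k^\varepsilon,\Lambda^\varepsilon)$ is tame, and it inherits the assumption on the drift. By Steps 1 and 2, the valuation $V^\varepsilon$ with data $(k^\varepsilon,\Lambda^\varepsilon,c,r_0)$ has a convex-monotone law.

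For $z\in\R^B_{\ge0}$,
\[
-\log\E[e^{-z\cdot V^\varepsilon}]=c\,z\cdot r_0+\int_0^\infty\!\!\int(1-e^{-xz\cdot r})\,\Lambda^\varepsilon_x(dr)\,\frac{k^\varepsilon(x)}{x}\,dx.
\]
As $\varepsilon\to0$, we have $k^\varepsilon\uparrow k$. By Lebesgue differentiation, applied to a countable dense set of continuous functions on $\cR$, also $\Lambda^\varepsilon_x\to\Lambda_x$ weakly for almost every $x$. The integrand in $x$ is at most $\min\{1,x\|z\|_1\}k(x)/x$. So the Laplace transforms converge, and $V^\varepsilon\to V$ in distribution. Lemma \ref{lem:closed} completes the proof.
\end{proof}

\begin{proof}[Proof that (ii) implies (i)]
A supporting line of $\log k$ gives $k(x)\ge\theta e^{-\lambda x}$ for some $\theta>0$, and integrability forces $\lambda>0$. Splitting the Poisson process writes the total value of $V^{*\tau}$ as a gamma variable plus an independent nonnegative variable. Its law is therefore equivalent to Lebesgue measure on a half-line. By Theorem \ref{thm:crit}(b), the law of $V^{*\tau}$ is convex-monotone, and so is this law divided by $\tau$.

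Let $\nu$ be the L\'evy measure of $V$. For bounded continuous $f$ that vanish near the origin, $\tau^{-1}\E[f(V^{*\tau})]\to\int f\,d\nu$ as $\tau\to0$ (Sato, 1999, Corollary 8.9). By Lemma \ref{lem:closed}, $\nu$ is convex-monotone. Since $k>0$, this is (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:tweedie}}\label{app:tweedie}
If $\beta\ge0$, then $-\beta\log x-\lambda x$ is convex, and Corollary \ref{cor:add} applies.

Let $\beta<0$ and put $\kappa=-\beta$. Then $S$ is the sum of a Poisson number of independent gamma variables with shape $\kappa$ and rate $\lambda$. Each of them belongs to item $1$ independently with probability $\eta=\alpha_1/\sum_i\alpha_i\in(0,1)$. On $(0,\infty)$, the total $S$ has the continuous positive density
\[
f(s)=s^{-1}e^{-\lambda s}\sum_{j\ge1}d_js^{\kappa j},
\]
with constants $d_j>0$, where the $j$-th term comes from exactly $j$ jumps. Let $E=\{t_2=\cdots=t_n=0\}$. Then
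\[
\chi(s)\equiv\Pr(E\mid S=s)=\frac{\sum_jd_j\eta^js^{\kappa j}}{\sum_jd_js^{\kappa j}}.
\]
The derivative of $\chi$ with respect to $\kappa\log s$ is the covariance of $\eta^j$ and $j$ under weights proportional to $d_js^{\kappa j}$. This covariance is negative, so $\chi$ is strictly decreasing.

Since $\E[S]<\infty$, there is an optimal bundle price $p^*>0$. It satisfies $p^*f(p^*)=\Pr(S\ge p^*)$. Keep this offer, and also offer item $1$ alone at $p^*-\varepsilon$.

A buyer with $S\ge p^*$ switches to the new offer only if $S-t_1\le\varepsilon$, and she then pays $\varepsilon$ less. So the loss from these buyers is at most
\[
\varepsilon\Pr(S\ge p^*,\ S-t_1\le\varepsilon)=\varepsilon\int_{p^*}^\infty\chi(s)f(s)\,ds+o(\varepsilon).
\]
Buyers in $E$ with $p^*-\varepsilon<S<p^*$ paid nothing before and now pay $p^*-\varepsilon$. So the gain is at least
\[
\varepsilon\,p^*f(p^*)\chi(p^*)+o(\varepsilon)=\varepsilon\int_{p^*}^\infty\chi(p^*)f(s)\,ds+o(\varepsilon).
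\]
Since $\chi$ is strictly decreasing, the gain exceeds the loss for small $\varepsilon$. Hence $\Rev(V)>\BRev(V)$.\qed

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=1pt\parsep=0pt}
\item Arratia, R. (1998). On the central role of the scale invariant Poisson processes on $(0,\infty)$. In \emph{Microsurveys in Discrete Probability}. AMS. arXiv:1611.05572.
\item Bondesson, L. (1992). \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Springer.
\item Bondesson, L. (2015). A class of probability distributions that is closed with respect to addition as well as multiplication of independent random variables. \emph{Journal of Theoretical Probability}, 28.
\item Burton, R. M., \& Waymire, E. (1986). A sufficient condition for association of a renewal process. \emph{Annals of Probability}, 14.
\item Daskalakis, C., Deckelbaum, A., \& Tzamos, C. (2017). Strong duality for a multiple-good monopolist. \emph{Econometrica}, 85.
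\item Ghili, S. (2023). A characterization for optimal bundling of products with nonadditive values. \emph{American Economic Review: Insights}, 5.
\item Giannakopoulos, Y. (2015). Bounding the optimal revenue of selling multiple goods. \emph{Theoretical Computer Science}, 581.
\item Haghpanah, N., \& Hartline, J. (2014). Multi-dimensional virtual values and second-degree price discrimination. arXiv:1404.1341.
\item Haghpanah, N., \& Hartline, J. (2021). When is pure bundling optimal? \emph{Review of Economic Studies}, 88.
\item Hart, S., \& Nisan, N. (2017). Approximate revenue maximization with multiple items. \emph{Journal of Economic Theory}, 172.
\item Hashimoto, K., Kuwahara, K., \& Nonaka, R. (2025). Selling multiple items to a unit-demand buyer via automated mechanism design. arXiv:2502.10086.
\item Holley, R. (1974). Remarks on the FKG inequalities. \emph{Communications in Mathematical Physics}, 36.
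\item Kingman, J. F. C. (1993). \emph{Poisson Processes}. Oxford University Press.
\item Liu, B., Liu, Z., \& Wang, Z. (2026). Optimal multi-item auctions with i.i.d.\ values. arXiv:2610.11051.
\item Lukacs, E. (1955). A characterization of the gamma distribution. \emph{Annals of Mathematical Statistics}, 26.
\item Menicucci, D., Hurkens, S., \& Jeon, D.-S. (2015). On the optimality of pure bundling for a monopolist. \emph{Journal of Mathematical Economics}, 60.
\item Myerson, R. B. (1981). Optimal auction design. \emph{Mathematics of Operations Research}, 6.
\item \emph{The Optimality of the Straight-Jacket Auction} (2026). arXiv:2612.34781.
\item Perman, M., Pitman, J., \& Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. \emph{Probability Theory and Related Fields}, 92.
\item Pitman, J. (2003). Poisson--Kingman partitions. In \emph{Statistics and Science: A Festschrift for Terry Speed}. IMS.
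\item Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\item Yang, F. (2022). Costly multidimensional screening. arXiv:2109.00487.
\item Yang, F. (2025). Nested bundling. \emph{American Economic Review}, 115.
\item Zhong, W. (2026). Bundling complements. arXiv:2607.07982.
\end{list}

\end{document}
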